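# Optimal Local Signaling for Cell Association: Two Offsets Suffice under Admission Control

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study what a base station should tell selfish users who choose between an interference-limited cell and WiFi. Users are independent, their gain distributions are arbitrary, and each signal depends only on the state of its recipient. Interference is treated as noise, by a single-antenna receiver or by a multi-antenna MMSE receiver under i.i.d. Rayleigh fast fading. We prove that the throughput a user takes from any other user is a concave function of its own rate. Suppose that the base station can refuse connections, or that uninformed users prefer WiFi to an empty cell. Then every equilibrium of every such signaling scheme is matched by a one-bit scheme with two thresholds, or offsets, per user. Connection probabilities are unchanged and nobody loses throughput. One offset suffices when only throughputs matter. In a single cell with $n$ users and the single-antenna receiver, one offset gives every user at least a fraction $(1-1/n)^{n-1}$ of its throughput under any centralized policy. This is optimal for every $n$, and the worst-case Price of Anarchy is exactly $e$. For the MMSE receiver we obtain the fraction $1/4$. When neither condition on the users is imposed and WiFi rates may differ, no fixed number of offsets suffices to maximize the load.

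*Index Terms*—Association problem, information design, misleading information, channel state information, Bayes-Stackelberg equilibrium, Price of Anarchy.

## I. INTRODUCTION

Coordinating users on the basis of everybody's channel state is expensive. Haddad, Sidi, Wiecek and Altman [1] proposed a lighter form of control. The base station (BS) tells each user whether its own gain exceeds a threshold, called an offset, and the user then chooses between the cell and WiFi. They optimize the offsets for two users and for identical users, under Rayleigh fading.

The threshold form of the signal is an assumption in [1]. This leaves two questions open. Which signal is best among all signals about a user's own channel? And how much throughput is lost relative to a planner who controls all users jointly? The first question has no evident answer, because the states in which a user gains most are also those in which it interferes most.

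Earlier work answers related questions. When all gains are known, on-off power control maximizes sum-rate objectives in a single-antenna cell [2], [3]. Transmission rules based on local gains are studied in [4]–[6]. In particular, Qin and Berry [4] obtain an asymptotic ratio $1/e$ to centralized scheduling for identical users on a collision channel, where the harm caused by a transmission does not depend on its gain. Signal design is the subject of Bayesian persuasion [7], [8]. Independent private signals are optimized for auctions in [9], and decentralized signals to one customer in [10]. Pooling the two ends of an interval is known to arise for a single receiver when only the posterior mean matters [11].

In this paper we answer both questions for any number of independent, heterogeneous users. Our statements about equilibria require each user to be *excludable*: either the BS can refuse it, or, when uninformed, it prefers WiFi to an empty cell.

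1. Two offsets per user are optimal for every operator utility that depends arbitrarily on the connection probabilities and monotonically on the throughputs. The BS invites a user when its channel is very good *or very bad*. One offset is optimal when only throughputs matter (Proposition 2 and Corollary 1).
2. A monotone iteration reaches any targets that some local scheme can meet (Proposition 3).
3. In a single cell, the worst-case Price of Anarchy (PoA) in total throughput is exactly $e$ for the receiver of [1]. It is at most $4$ for an MMSE receiver with any number of antennas under i.i.d. Rayleigh fast fading (Proposition 4).

We also show that the second offset can increase the load exponentially, and that excludability cannot be dropped (Propositions 5 and 6).

## II. SYSTEM MODEL

There are $n$ users and one or more cells sharing a carrier. Each user may connect to its home cell or use WiFi. User $i$ has a demand $b_i\in\{0,1\}$, equal to $1$ with probability $\beta_i>0$. Its action $a_i\le b_i$ equals $1$ when it connects to the cell.

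The power received from user $i$ at cell $c$, divided by the noise power, is $a_iy_{ic}$. We write $y_i$ for the gain $y_{ic}$ to the home cell. All demands and gains are independent. Their laws are arbitrary, subject to $\mathbb E\log(1+y_i)<\infty$. Logarithms are natural.

### A. WiFi Throughput

A user with a demand who chooses WiFi obtains a constant rate $v_i\ge0$.

### B. Cellular Throughput

Let $Y_1,\dots,Y_n$ be the normalized powers received at the home cell of user $i$. Its rate is

$$r_i=\mathbb E_h\log(1+\mathrm{SINR}_i),\qquad \mathrm{SINR}_i=Y_i\,h_i^*\Big(I+\sum_{k\ne i}Y_kh_kh_k^*\Big)^{-1}h_i, \tag{1}$$

where $h_k\in\mathbb C^N$. We consider two receivers.

- **Receiver A.** Here $N=1$ and $h_k=1$, so $r_i=\log\big(1+Y_i/(1+\sum_{k\neq i}Y_k)\big)$. This is the throughput formula of [1].
- **Receiver B.** Here $N\ge1$ and the $h_k$ are independent $\mathcal{CN}(0,I)$ vectors, independent of everything else. This is the linear MMSE receiver. It uses the $h_k$ for decoding, but association decisions cannot depend on them.

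Let $g_0(y)$ be the rate of a user with gain $y$ and no interference. Put

$$q_i=\mathbb P(a_i=1\mid b_i=1),\qquad T_i=\mathbb E\,r_i+\beta_i(1-q_i)v_i .$$

We call $T_i$ the *throughput* of user $i$. The *load* $\sum_i\beta_iq_i$ is the utility of the BS in [1].

### C. Local Rules and Offsets

A *local rule* chooses $a_i$ from $(b_i,y_i)$ and independent private randomness. In a single cell we also consider local rules *with power control*, which choose $Y_i\in[0,a_iy_i]$ as well. Power control is allowed only where we say so.

Write $y_i=Q_i(U_i)$, where $Q_i$ is the quantile function, $Q_i(0)=0$, and the rank $U_i$ is uniform on $[0,1]$. For $0\le\alpha_i\le q_i\le1$, a *two-offset rule* is

$$a_i=b_i\,\mathbf 1\{U_i\le q_i-\alpha_i\ \text{ or }\ U_i>1-\alpha_i\}. \tag{2}$$

It connects the user when its gain is below one threshold or above another, with random tie-breaking at atoms. A *one-offset rule* is the case $\alpha_i=q_i$. These are the rules of [1].

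## III. THE OPTIMAL SIGNALS

### A. The externality of a user

Fix the local rules of all users except $i$. Let $g(y)$ be the expected rate of $i$ when it connects with gain $y$. Let $D_j(y)$ be the resulting decrease of $T_j$, relative to the case where $i$ does not connect.

**Proposition 1.** *For both receivers, $g$ is continuous and strictly increasing, with $g(0)=0$. For every $j\ne i$,*

$$D_j(y)=\varphi_j(g(y)),$$

*where $\varphi_j$ is nonnegative, nondecreasing, differentiable and concave. In a single cell this also holds when the other users apply power control.*

The proof is in Appendix A. The proposition says that, at a given mean, a more variable rate for user $i$ is better for all other users at once. This leads to our main structural result.

**Proposition 2.** *Consider either receiver and any profile of local rules, with connection probabilities $q_i$ and throughputs $T_i$.*

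*(a) Some profile of two-offset rules has the same $q_i$ and throughputs $T_i'\ge T_i$ for all $i$.*

*(b) Some profile of one-offset rules has $T_i'\ge\max\{T_i,\beta_iv_i\}$ for all $i$. In a single cell this holds even if the initial rules use power control.*

*Proof:* We replace the rules one at a time, without lowering any throughput. Consider the step for user $i$, and drop its index. By independence, its rule costs user $j$ the amount $\mathbb E[a\,\varphi_j(g(Y))]$, and

$$T=\beta v+\mathbb E[a(g(Y)-v)]. \tag{3}$$

(a) We may assume $0<q<1$. Let $G(u)=g(Q(u))$ and $x(u)=\mathbb P(a=1\mid b=1,U=u)$. Let $x_\alpha$ be the indicator in (2). Since $G$ is nondecreasing and $\int x=q$,

$$\int Gx_0\le\int Gx\le\int Gx_q .$$

By continuity, some $\alpha\in[0,q]$ satisfies $\int Gx_\alpha=\int Gx$. This choice preserves $q$ and $T$, and it does not depend on $j$.

Fix $j$. If $\alpha>0$, let $\ell$ be the affine function agreeing with $\varphi_j$ at $G(q-\alpha)$ and $G(1-\alpha)$, or the tangent if these points coincide. If $\alpha=0$, let $\ell$ be the constant $\varphi_j(G(q))$. By Proposition 1, $(\varphi_j-\ell)(G(u))$ is nonnegative where $x_\alpha(u)=0$ and nonpositive where $x_\alpha(u)=1$. Also $\int\ell(G)(x-x_\alpha)=0$. Hence

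$$\int\varphi_j(G)(x-x_\alpha)=\int(\varphi_j-\ell)(G)\,(x-x_\alpha)\ge0,$$

and user $j$ does not lose.

(b) Put $c=\mathbb E[a(g(Y)-v)]$ and $\bar c=\mathbb E[b(g(y)-v)^+]$, so that $c\le\bar c$. If $c\le0$, take $a'=0$. If $c=\bar c>0$, then almost surely $a=1$ and $Y=y$ on the event $\{b=1,\ g(y)>v\}$. We take $a'$ to be the indicator of this event, which only removes interference.

Otherwise $0<c<\bar c$. Choose $0<\alpha<\mathbb P(g(y)>v)$ such that $a'=b\mathbf 1\{U>1-\alpha\}$ satisfies $\mathbb E[a'(g(y)-v)]=c$. Then $\gamma=g(Q(1-\alpha))$ exceeds $v$. The function

$$\chi(r)=\varphi_j(r)-\varphi_j(\gamma)\frac{r-v}{\gamma-v}$$

is concave, with $\chi(0)\ge0$ and $\chi(\gamma)=0$. It is therefore nonnegative on $[0,\gamma]$, and nonpositive and nonincreasing beyond $\gamma$. Since $Y\le y$, we obtain $a\chi(g(Y))\ge a'\chi(g(y))$ pointwise. The linear terms have the same expectation on both sides. Thus $\mathbb E[a\varphi_j(g(Y))]\ge\mathbb E[a'\varphi_j(g(y))]$ for every $j$.

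In all three cases the new throughput of user $i$ is $\max\{T,\beta v\}$, and later steps do not lower it. ∎

In a single cell, part (b) shows that on-off thresholds attain the whole throughput region of local power control. No time sharing is needed.

### B. The hierarchical equilibrium

In a *local scheme*, the BS commits to drawing a private signal $s_i$ from $(b_i,y_i)$, independently across users and with any alphabet. Under *admission control*, some signals may also forbid the connection. User $i$ observes $(s_i,b_i)$ and acts.

**Definition 1** (Equilibria). *At a Bayes-Nash equilibrium, every user chooses an allowed action of maximal conditional expected rate. At a Bayes-Stackelberg equilibrium, the BS chooses a local scheme and one of its Bayes-Nash equilibria so as to maximize its utility $U_{BS}(\mathbf q,\mathbf T)$.*

**Definition 2** (Excludable user). *User $i$ is excludable if it is subject to admission control or if $v_i\ge\mathbb E\,g_0(y_i)$.*

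The game in [1] has no admission control, so it is the second condition that applies there.

**Corollary 1.** *Suppose that all users are excludable.*

*(a) A profile of local rules arises at an equilibrium of some local scheme if and only if $T_i\ge\beta_iv_i$ for all $i$. The one-bit signals $s_i=a_i$ then implement it.*

*(b) If $U_{BS}$ is continuous and nondecreasing in $\mathbf T$, there is a Bayes-Stackelberg equilibrium with one bit and two offsets per user. If $U_{BS}$ moreover depends only on $\mathbf T$, one offset suffices.*

*Proof:* The inequalities are necessary because WiFi is always available. Conversely, send the action as a recommendation, as in [7], [8]. By (3), a user who receives $s_i=1$ is willing to connect. A user who receives $s_i=0$ is refused if it is subject to admission control. Otherwise its gain from connecting is

$$\mathbb E[(b_i-a_i)(g(y_i)-v_i)]=\beta_i\big(\mathbb E\,g(y_i)-v_i\big)-(T_i-\beta_iv_i)\le0 .$$

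This proves (a). Proposition 2 preserves the inequalities in (a). Finally, $\mathbf T$ is continuous in the parameters of (2) by dominated convergence, so the maximum is attained. ∎

The design problem thus reduces to $2n$ real parameters. The corollary also identifies the only kind of misleading signal the operator needs: one that reports the worst channels together with the best.

### C. Automated offset selection

Fix targets $\tau_i\ge\beta_iv_i$. If the $q_i$ are prescribed, use two-offset rules with $\alpha_i\in[0,q_i]$. Otherwise use one-offset rules with $\alpha_i\in[0,1]$. Starting from $\alpha^0=0$, put

$$\alpha_i^{k+1}=\min\{\alpha_i:\ T_i(\alpha_i,\alpha^k_{-i})\ge\tau_i\}. \tag{4}$$

This is a monotone iteration of the kind used in power control [12]. Each update needs only the statistics of the user's own channel and of the interference at its receiver.

**Proposition 3.** *Iteration (4) is defined for all $k$ if and only if some profile of local rules meets the targets, with the prescribed $q_i$ if any. It then converges to a profile meeting them. Among $\alpha^1,\dots,\alpha^k$, some iterate has $T_i\ge\tau_i-nC_i/k$ for all $i$, where $C_i=\mathbb E\,g_0(y_i)$.*

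*Proof:* Raising $\alpha_j$ by $\delta$ either adds an interval of ranks of length $\delta$, or moves such an interval up by $1-q_j$. We can thus couple the two rules so that the received powers of $j$ only increase, and change with probability at most $\delta$. So $T_i$ is nonincreasing and $C_i$-Lipschitz in each $\alpha_j$ with $j\ne i$. By induction, the iterates are nondecreasing.

If the targets can be met, Proposition 2 gives parameters $\alpha^*$ that meet them. Induction then shows that every $\alpha^k$ is defined and at most $\alpha^*$.

Conversely, if all iterates are defined, then

$$T_i(\alpha^{k+1})\ge\tau_i-C_i\|\alpha^{k+1}-\alpha^k\|_1 .$$

These increments sum to at most $n$. This gives the stated bound, and the limit meets the targets by continuity. ∎

## IV. THE PRICE OF ANARCHY

We now consider a single cell. A *centralized policy* observes all demands and gains and chooses all connections and powers, possibly at random. It is subject to no incentive constraint. We define the PoA as the best centralized value of $\sum_iT_i$ divided by the Bayes-Stackelberg value for $U_{BS}=\sum_iT_i$. This differs from the ratio of loads computed in [1].

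**Proposition 4.** *Consider one cell and $n\ge2$ users. Let $\kappa=(1-1/n)^{n-1}$ for receiver A and $\kappa=1/4$ for receiver B.*

*(a) For every centralized policy, with throughputs $T_i^C$, some profile of one-offset rules satisfies*

$$T_i\ge\max\{\kappa T_i^C,\ \beta_iv_i\}\quad\text{for all } i .$$

*If all users are excludable, this profile is an equilibrium, and $\mathrm{PoA}\le1/\kappa$.*

*(b) For receiver A and every $n$, no larger $\kappa$ is possible, even with arbitrary local rules. The supremum of the PoA over all $n$ and all such cells with admission control is $e$. Both statements already hold for identical users with exponential gains.*

The proof is in Appendix B. The guarantee holds for each user separately, so it applies to any centralized operating point, including the max-min fair one. The construction also covers a choice among several carriers.

**Corollary 2.** *Let each user choose among WiFi and any number of cells on separate carriers, and let its local rule observe all its own gains. For every centralized policy, some profile of local rules has $T_i\ge\kappa T_i^C$ for all $i$.*

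*Proof:* Apply Steps 1 and 2 of Appendix B in each cell, conditioning on the whole state of user $i$. The resulting probability of joining a cell is at most the conditional probability that the centralized policy sends $i$ there. These probabilities therefore define a valid rule, which uses WiFi at least as often. Add the rate bounds over the cells. ∎

## V. ILLUSTRATIONS

We give two examples for the utility of [1], the load. Both use one cell and receiver A. The first measures the value of the second offset under Rayleigh fading.

**Proposition 5.** *Let the users be identical and excludable, with $\beta_i=1$, exponential gains of fixed mean $\mu$, and a fixed WiFi rate $v>0$. As $n\to\infty$, the largest equilibrium load is*

$$\frac{\log\log n}{e\,v}+O(1).$$

*Every equilibrium in one-offset rules has load $O(\log\log\log n)$.*

Both quantities grow slowly, but the mechanism is simple. An invited user accepts because it has a small chance of an excellent channel. Most invited users are in a deep fade, so they add to the load and cause almost no interference.

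The second example shows why Corollary 1 needs a condition on the users.

**Proposition 6.** *Suppose there is no admission control. For every $K$ there is a network, with user-dependent WiFi rates and a user $0$ with exponential gain, that has the following property. The supremum of the equilibrium load over schemes that quantize $y_0$ with fewer than $K$ thresholds is strictly below the supremum over all local schemes.*

Here lower interference attracts users whom the BS cannot keep out, and their entry displaces others. The proofs are in Appendices C and D.

## VI. CONCLUSION

For independent and excludable users, the offset signals proposed in [1] are optimal among all local schemes when the operator values throughput. When it also values load, a second offset restores optimality. In a single cell with the receiver of [1], the worst-case loss in total throughput relative to centralized control is exactly a factor $e$.

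Several questions remain. We do not claim that the constant $4$ for the MMSE receiver is sharp. Proposition 3 meets given targets, but does not maximize a general utility efficiently. For users who are not excludable, we have shown that no fixed number of offsets suffices, but we have not characterized the optimal signals.

## APPENDIX

### A. Proof of Proposition 1

We need an auxiliary lemma.

**Lemma 1.** *Let the interfering powers $Y_k$, $k\ne i$, be independent, possibly constant. Let $g_{-j}$ be the function $g$ with interferer $j$ removed. Then $g_{-j}'/g'$ is at least $1$ and nonincreasing. Moreover, for $y>0$,*

$$\frac{g'(0)}{N}\le\frac{g(y)}{g_0(y)}\le\frac{g'(y)}{g_0'(y)}. \tag{5}$$

*Proof:* We first show that

$$g'(y)=\int_0^\infty w(ty)S(t)\,dt,\qquad g_{-j}'(y)=\int_0^\infty w(ty)S_{-j}(t)\,dt, \tag{6}$$

where $S>0$ and $S_{-j}/S$ is nondecreasing and at least $1$.

For receiver A, $g'(y)=\mathbb E\,(1+y+\sum_{k\ne i}Y_k)^{-1}$. So (6) holds with

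$$w(u)=e^{-u},\qquad S(t)=e^{-t}\prod_{k\ne i}\mathbb E\,e^{-tY_k}.$$

The ratio $S_{-j}/S=1/\mathbb E\,e^{-tY_j}$ has the required properties.

For receiver B, write $\mathrm{SINR}_i=yX$. Then $g'(y)=\mathbb E[X/(1+yX)]$, so (6) holds with $w(u)=(1+u)^{-2}$ and $S(t)=\mathbb P(X>t)$. The formula of Gao, Smith and Clark [13] states that, for fixed powers,

$$\mathbb P(X>t)=\sum_{m=0}^{N-1}[z^m]\Big(e^{t(z-1)}\prod_{k\ne i}\frac{1+tY_kz}{1+tY_k}\Big),$$

where $[z^m]$ extracts a coefficient. Averaging over the independent powers gives $S(t)=\mathbb P(W<N)$. Here $W$ is the sum of a Poisson variable of mean $t$ and Bernoulli variables of means $p_k(t)=\mathbb E[tY_k/(1+tY_k)]<1$, all independent. If $W'$ omits the term of $j$, then

$$\frac{S(t)}{S_{-j}(t)}=1-p_j(t)\,\mathbb P(W'=N-1\mid W'<N). \tag{7}$$

Each $p_k$ is nondecreasing in $t$. It remains to show the same for the conditional probability.

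That probability equals $e_{N-1}/\sum_{m<N}e_m$, where

$$e_m=[z^m]\Big(e^{tz}\prod_{k\ne i,j}(1+o_kz)\Big),\qquad o_k=\frac{p_k}{1-p_k}.$$

Regard $t$ and the $o_k$ as separate variables. The derivative of $e_m/e_{m-1}$ in $t$ has the sign of $e_{m-1}^2-e_me_{m-2}$. Its derivative in $o_k$ has the sign of the same expression computed without the factor $1+o_kz$. Both are nonnegative, since convolutions of Poisson and Bernoulli weights are log-concave. All ratios $e_m/e_{m-1}$ are thus nondecreasing in $t$, and so is the conditional probability. By (7), $S_{-j}/S$ is nondecreasing and at least $1$.

By (6), $g_{-j}'(y)/g'(y)$ is the mean of $S_{-j}/S$ under the density proportional to $w(ty)S(t)$. For $y'>y$ and both kernels, $w(ty')/w(ty)$ decreases in $t$. This density therefore decreases in likelihood-ratio order as $y$ grows, and the mean does not increase.

Removing the interferers one by one shows that $g_0'/g'$ is nonincreasing. The ratio $g_0(y)/g(y)$ is the average of $g_0'/g'$ over $[0,y]$ with weight $g'$. It lies between the values at the two endpoints. Since $g_0'(0)=N$, this is (5). ∎

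We can now prove Proposition 1.

*Proof:* By (6), $0<g'\le N$. If $j$ has a different home cell, the gain from $i$ to that cell is independent of $y_i$. Then $D_j$ is a nonnegative constant.

Suppose $i$ and $j$ share a cell. Let $\Phi(J)=\log\det(I+\sum_{k\in J}Y_kh_kh_k^*)$, and let $J$ consist of all users except $i$ and $j$. By the matrix determinant lemma, each $\log(1+\mathrm{SINR})$ is an increment of $\Phi$. Hence, with $Y_i=y$,

$$D_j(y)=\mathbb E\big[\Phi(J\cup\{j\})-\Phi(J)-\Phi(J\cup\{i,j\})+\Phi(J\cup\{i\})\big]=g_{-j}(y)-g(y).$$

Thus $\varphi_j(0)=0$ and $\varphi_j'(g(y))=g_{-j}'(y)/g'(y)-1$. By Lemma 1 this derivative is nonnegative and nonincreasing. ∎

### B. Proof of Proposition 4

*Proof:* We derive one linear constraint on the centralized policy and then round independently, in the spirit of contention resolution [14]. The constraint uses the effective bandwidth $\mathrm{SINR}/(1+\mathrm{SINR})$ of Tse and Hanly [15]. The Sherman–Morrison formula gives

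$$\sum_i\frac{\mathrm{SINR}_i}{1+\mathrm{SINR}_i}=N-\operatorname{tr}\Big(I+\sum_kY_kh_kh_k^*\Big)^{-1}. \tag{8}$$

*Step 1: the constraint.* Put

$$\sigma(y)=yg_0'(y)=\mathbb E\frac{y\|h\|^2}{1+y\|h\|^2}.$$

We claim that $\sigma/g_0$ is nonincreasing. For receiver A it equals the decreasing function $\psi(y)=y/((1+y)\log(1+y))$. For receiver B it is the mean of $\psi(z)$ under the density proportional to $\log(1+z)z^{N-1}e^{-z/y}$. This density increases with $y$ in likelihood-ratio order, which proves the claim.

Fix the gains and the powers $Y_i\le y_i$ chosen by the centralized policy. Let $\rho_i=r_i/g_0(y_i)$, with $\rho_i=0$ if $Y_i=0$. Then $\rho_i\le a_i$. Let $g$ be the rate function of $i$ against the other, constant, powers. For $Y_i>0$, the claim and (5) give

$$\rho_i\sigma(y_i)\le g(Y_i)\frac{\sigma(Y_i)}{g_0(Y_i)}\le Y_ig'(Y_i)=\mathbb E_h\frac{\mathrm{SINR}_i}{1+\mathrm{SINR}_i}.$$

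Define $x_i=\mathbb E[\rho_i\mid b_i,y_i]$ and $\theta_i=\mathbb E[x_i\sigma(y_i)]$. Writing $R_i^C$ for the centralized value of $\mathbb E\,r_i$, we obtain from (8)

$$\sum_i\theta_i\le N,\qquad \mathbb E[x_ig_0(y_i)]=R_i^C .$$

*Step 2: rounding.* Let each user connect independently, at full power, with probability $\pi_ix_i$. The constants $\pi_i\in[0,1]$ are chosen below. Every user is then on WiFi at least as often as under the centralized policy. Let $g$ now refer to this local profile. By (5),

$$\mathbb E\,r_i\ge\pi_i\,\frac{g'(0)}N\,R_i^C .$$

For receiver B take $\pi_i=1/2$. Apply (8) without user $i$, and use $\mathrm{SINR}_j\le Y_j\|h_j\|^2$. This gives

$$g'(0)=\mathbb E\operatorname{tr}\Big(I+\sum_{j\ne i}Y_jh_jh_j^*\Big)^{-1}\ge N-\frac12\sum_{j\ne i}\theta_j\ge\frac N2 .$$

Hence $\mathbb E\,r_i\ge R_i^C/4$.

For receiver A,

$$g'(0)=\mathbb E\frac1{1+\sum_{j\ne i}Y_j}\ge\prod_{j\ne i}\mathbb E\frac1{1+Y_j}=\prod_{j\ne i}(1-\pi_j\theta_j).$$

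Label the users so that $\theta_1$ is smallest. Put $\gamma=1/(1-\theta_1)$ and $\pi_i=\gamma/(1+\gamma\theta_i)$. Then $\pi_i\le\pi_1=1$, and for every $i$,

$$\pi_i\prod_{j\ne i}(1-\pi_j\theta_j)=\prod_{j=2}^n\frac1{1+\gamma\theta_j}\ge\Big(1+\frac1{n-1}\Big)^{-(n-1)}=\kappa .$$

The inequality follows from $\sum_{j\ge2}\gamma\theta_j\le1$ and the inequality of arithmetic and geometric means.

In both cases $T_i\ge\kappa T_i^C$. Proposition 2(b) and Corollary 1(a) now give part (a).

*Step 3: sharpness.* Take receiver A, a common demand probability $\beta$, a fixed WiFi rate, and $y_i=\mu\xi_i$ with unit exponentials $\xi_i$. By Proposition 2(b) we need not consider local power control. For $\mu\ge1$,

$$r_i\le\mathbf 1\{\text{only } i\text{ connects}\}\log\mu+\log(1+\xi_i)+\sum_{j\ne i}\log(1+\xi_i/\xi_j).$$

Put $p_i=\beta q_i$ and $\omega_i=p_i\prod_{j\ne i}(1-p_j)$. As $\mu\to\infty$, uniformly over local rules,

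$$T_i\le\omega_i\log\mu+O(1).$$

The centralized policy that connects one uniformly chosen user with a demand gives

$$T_i^C\ge\frac{1-(1-\beta)^n}{n}\log\mu-O(1).$$

We have $\prod_i\omega_i=\prod_ip_i(1-p_i)^{n-1}\le(\kappa/n)^n$, the familiar bound for slotted ALOHA. So some $\omega_i$ is at most $\kappa/n$. Taking $\beta=1$ shows that $\kappa$ cannot be improved.

With $P=\sum_ip_i$, we also have $\sum_i\omega_i\le Pe^{\beta-P}\le e^{\beta-1}$. The supremum of the PoA is therefore at least $(1-(1-\beta)^n)e^{1-\beta}$. Let $n\to\infty$ and then $\beta\to0$. Since $1/\kappa<e$ for all $n$, the supremum equals $e$. ∎

### C. Proof of Proposition 5

*Proof:* By Corollary 1(a), the equilibrium conditions are $\mathbb E\,r_i\ge vq_i$ for all $i$.

*Lower bound.* Let $L=\log(1+\frac\mu2\log n)/(ev)$. For large $n$, use (2) with $\alpha_i=1/n$ and $q_i=L/n$. Gains in the upper part exceed $\mu\log n$, and gains in the lower part are at most $2\mu L/n$.

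With probability at least $1/(en)$, user $i$ is the only user in the upper part. On this event its mean interference is at most $2\mu L^2/n\le1$. The rate is convex in the interference, so Jensen's inequality gives

$$\mathbb E\,r_i\ge\frac1{en}\log\Big(1+\frac\mu2\log n\Big)=vq_i .$$

Hence $L$ is an equilibrium load.

*Upper bound.* The load is at most $\sum_i\mathbb E\,r_i/v$. Every user except a strongest one has $r_j\le2Y_j/\sum_kY_k$, so these rates sum to at most $2$. If $Y_{(1)}\ge Y_{(2)}$ are the two largest powers, the remaining rate is at most

$$\log2+\log^+\frac{Y_{(1)}}{\max\{1,Y_{(2)}\}}=\log2+\int_1^\infty\mathbf 1\{\text{exactly one }Y_k>z\}\frac{dz}z .$$

The events $\{Y_k>z\}$ are independent, with probabilities at most $p=e^{-z/\mu}$. As in Step 3 above, exactly one occurs with probability at most $\min\{e^{p-1},np\}$. Use the first bound for $z\le\mu\log n$ and the second beyond. This gives $\sum_i\mathbb E\,r_i\le e^{-1}\log\log n+O(1)$.

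*One offset.* Let the load be $\Lambda\ge5$, and consider a user with the lowest threshold $\Psi$. Its connection probability is at least $1/n$, so $\Psi\le\mu\log n$. Condition on the set of connected users. By memorylessness, this user's gain is $\Psi+\mu\xi_0$, and the other connected gains are at least $\Psi+\mu\xi_j$, with independent unit exponentials. With $m\ge2$ other connected users, its mean rate is at most

$$\mathbb E\frac{\Psi+\mu\xi_0}{m\Psi+\mu\sum_{j=1}^m\xi_j}\le\frac1m+\frac1{m-1}\le\frac2{m-1}.$$

For any $m$, its mean rate is at most $\log(1+\mu+\mu\log n)$. The mean of $m$ is at least $\Lambda-1$. By Chernoff's bound, $m<(\Lambda-1)/2$ has probability at most $e^{-(\Lambda-1)/8}$. The equilibrium condition therefore implies

$$v\le\frac4{\Lambda-3}+e^{-(\Lambda-1)/8}\log(1+\mu+\mu\log n).$$

Thus $\Lambda=O(\log\log\log n)$. ∎

### D. Proof of Proposition 6

*Proof:* We may take $K$ even. Let $y_0$ be a unit exponential and $v_0=\mathbb E\log(1+y_0)$. Choose $0<u_1<\dots<u_K$ with $\log(1+u_K)<v_0$.

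A user with gain $u$ facing a single interferer with gain $y$ loses

$$f(u,y)=\log\frac{(1+u)(1+y)}{1+u+y}=\int_0^\infty(1-e^{-tu})(1-e^{-ty})\frac{e^{-t}}t\,dt .$$

The functions $1-e^{-tu_k}$ are linearly independent, so the matrix $F=(f(u_k,u_l))$ is positive definite. For a function $x$ with values in $[0,1]$, let $B(x)$ be the vector with entries $\mathbb E[f(u_k,y_0)x(y_0)]$. These vectors are bounded. We can thus fix $\eta>0$ such that

$$z^*(x)=\tfrac12\mathbf 1-\eta F^{-1}B(x)\in(0,1)^K\quad\text{for all } x .$$

Let $m$ be a large integer. User $0$ has demand probability $\eta/m$. Add $K$ groups of $m$ users. Members of group $k$ have constant gain $u_k$, demand probability $m^{-2}$ and WiFi rate $\log(1+u_k)-(F\mathbf 1)_k/(2m)$.

Consider any equilibrium of any local scheme. Let $x(y)$ be the probability that user $0$ connects, given a demand and gain $y$. Let $z_k$ be the average of $q_i$ over group $k$.

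The signal of a group member carries no information about its rate. Two or more other users connect with probability $O(m^{-2})$. The advantage of the cell over WiFi for a member of group $k$ is therefore

$$-\frac{d_k}m+O(m^{-2}),\qquad d=F\big(z-\tfrac12\mathbf 1\big)+\eta B(x)=F(z-z^*),$$

uniformly over schemes. For some constant $C$, then, $d_k>C/m$ forces $z_k=0$, and $d_k<-C/m$ forces $z_k=1$. In every case $(z_k-z_k^*)d_k\le C/m$. Summing over $k$ and using positive definiteness gives $z=z^*+O(m^{-1/2})$. Consequently

$$m\cdot\text{load}=\frac K2+\eta\,\mathbb E[H(y_0)x(y_0)]+O(m^{-1/2}), \tag{9}$$

where $H(y)=1-\sum_kc_kf(u_k,y)$ and $c=F^{-1}\mathbf 1$.

We have $H(0)=1$ and $H(u_k)=0$ for all $k$. Moreover,

$$(1+y)H'(y)=-\sum_k\frac{c_ku_k}{1+y+u_k}$$

is a nonzero rational function with at most $K-1$ zeros, counted with multiplicity. By Rolle's theorem, the $u_k$ are the only zeros of $H$ on $[0,\infty)$, and they are simple. The unique maximizer of $\mathbb E[Hx]$, up to null sets, is thus the indicator of

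$$A=[0,u_1)\cup(u_2,u_3)\cup\dots\cup(u_K,\infty).$$

A quantizer with fewer than $K$ thresholds makes $x$ a step function with fewer than $K$ jumps, even if user $0$ randomizes. These functions form a compact subset of $L^1(e^{-y}dy)$ that does not contain $\mathbf 1_A$. They all miss the maximum of $\mathbb E[Hx]$ by at least a positive constant independent of $m$.

It remains to implement $x=\mathbf 1_A$. Tell user $0$ whether $y_0\in A$. With its rule fixed, the other users play a finite game, which has a mixed equilibrium. Outside $A$ we have $y_0\le u_K$, so user $0$ prefers WiFi. For the same reason, $\mathbb E[\log(1+y_0)\mid y_0\in A]>v_0$. Interference is absent with probability $1-O(1/m)$, so user $0$ prefers the cell on $A$ when $m$ is large. Equation (9) now gives the strict gap for all large $m$. ∎
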